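# Inverse Kinematics Without Resets: Efficient and Rate-Optimal Rich-Observation RL from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in Block MDPs when the environment is never reset. Known algorithms for this setting restrict the latent dynamics, pay polynomially for the number of observations or candidate decoders, or have no efficient implementation. We give an algorithm, ReFIK, with none of these limitations. In every weakly communicating Block MDP with bias span at most $B$, its regret over $T$ steps is $\tilde O(B\cdot\mathrm{poly}(S,A)\sqrt{T\log|\Phi|})$. It searches the decoder class $\Phi$ only through at most $\sqrt T$ log-loss regressions. Run without rewards, it learns a decoder and a latent model of any finite-diameter Block MDP from one trajectory, at the optimal $1/\varepsilon^2$ rate. One step of the algorithm echoes an idea of Mhammedi, Foster and Rakhlin: predict, from an observation, which of the learner's own policies produced it. We turn this prediction into visit counts for latent states that are never identified.

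## 1 Introduction

A robot deployed in a building cannot be returned to its starting position whenever its learning algorithm wants a fresh sample. It must learn to interpret its sensors, explore, and act well along one uninterrupted trajectory.

The standard model for learning from rich observations is the *Block MDP* (Du et al., 2019). A small latent MDP emits high-dimensional observations, and an unknown decoder from a class $\Phi$ maps them back to latent states. With episodic resets, Block MDPs can be learned by reduction to supervised learning (Misra et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023; Rohatgi and Foster, 2025). Without resets, every guarantee we know of has at least one of three limitations:

1. The latent dynamics must be deterministic, or ergodic under every policy.
2. The bound is polynomial in the number of observations or in $|\Phi|$.
3. The algorithm uses global optimism, with no known reduction to supervised learning.

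To our knowledge, it has been open whether an algorithm can avoid all three, at any sublinear regret.

**Our contributions.** We answer this question at the optimal rate in $T$ (Table 1). Our algorithm, ReFIK ("**Re**set-**F**ree **I**nverse **K**inematics"), has $\tilde O(\sqrt T)$ regret under decoder realizability and bounded bias span, the standard assumption for tabular average-reward RL. It needs no mixing, reachability or separation condition, and no model of the emissions. The same algorithm learns a latent model from a single reward-free trajectory when the dynamics are stochastic.

*Table 1. Guarantees for RL with an unknown representation.*

| | No resets | Requirement | Size dependence | Efficient |
|---|---|---|---|---|
| Azizzadenesheli et al. (2016) | Yes | Ergodic, full rank | $\mathrm{poly}\lvert\mathcal X\rvert$ | For small $\mathcal X$ |
| Ortner et al. (2019) | Yes | Finite diameter | $\mathrm{poly}\lvert\Phi\rvert$ | For small $\Phi$ |
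| He et al. (2024) | Yes | Bounded span, completeness, eluder-type condition | Logarithmic | No |
| Levine et al. (2025) | Yes | Deterministic | Logarithmic | With an oracle |
| Mhammedi et al. (2023) | No | Episodic access | Logarithmic | With an oracle |
| **ReFIK** | **Yes** | **Bounded span** | **Logarithmic** | **With an oracle** |

**Organization.** Section 2 defines the problem. Section 3 gives the algorithm and its guarantees. Section 4 states the main lemmas and derives the regret bound from them, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Problem Setting

A stationary Block MDP has latent states $[S]$, a set $\mathcal A$ of $A$ actions, an observation space $\mathcal X$, a kernel $P(s'\mid s,a)$, and emission distributions $q_s$ on $\mathcal X$. We take $S,A\ge2$. An unknown decoder $\phi_\star:\mathcal X\to[S]$ satisfies $\phi_\star(x)=s$ for $q_s$-almost every $x$.

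**Learning from a single trajectory.** The initial state $s_1$ is arbitrary. At step $t=1,\dots,T$, the learner sees a fresh draw $x_t\sim q_{s_t}$, plays $a_t$, and receives $r_t\in[0,1]$. The state then moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. The conditional law of $(r_t,s_{t+1})$ given the past depends only on $(s_t,a_t)$, and $r_t$ has mean $r(s_t,a_t)$.

**Assumption 2.1 (Bounded span).** For a known integer $B\ge1$, there are $g_\star\in[0,1]$ and $h_\star:[S]\to[0,B]$ with
$$g_\star+h_\star(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)h_\star(s')\Big\}\quad\text{for all } s.$$

This equation has a solution in every weakly communicating MDP, and $g_\star$ is the optimal average reward (Puterman, 1994). The *diameter* $D$ is the maximum, over pairs of latent states, of the least expected travel time from one to the other. One may take $B=\lceil D\rceil$ (Bartlett and Tewari, 2009), but $B$ can be small even when $D$ is infinite. The regret is
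$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(g_\star-r_t).$$

**Function approximation.** The learner's only knowledge of the observations is a decoder class.

**Assumption 2.2 (Realizability).** The learner has a finite class $\Phi$ of maps $\mathcal X\to[S]$ with $\phi_\star\in\Phi$.

### 2.1 Preliminaries

**Rewards as part of the state.** Replace $r_t$ by a Bernoulli variable with mean $r_t$. Append this bit to $s_{t+1}$, to $x_{t+1}$, and to the output of every decoder. The result is a Block MDP with bias function $(s,\mathrm{bit})\mapsto\mathrm{bit}+h_\star(s)$. Counting each reward one step late changes the regret by at most one.

After replacing $S$ by $2S$ and $B$ by $B+1$, we may therefore assume that the reward at step $t$ is $r(s_t)$ for a known $r:[S]\to\{0,1\}$, and that
$$r(\phi(x))=r(\phi_\star(x))\ \ \forall\phi\in\Phi,\qquad g_\star+h_\star(s)=r(s)+\max_a\sum_{s'}P(s'\mid s,a)h_\star(s').\tag{1}$$

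**Further notation.** Outputs of a fitted decoder are called *labels* and denoted by $c$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides polylogarithmic factors in $B,S,A,T$. For nonnegative numbers, we write
$$X\approx_Z Y\quad\text{if}\quad X\le 2Y+2Z\ \text{ and }\ Y\le 2X+2Z.$$
An empty maximum is $0$, and a positive number divided by $0$ is $\infty$.

## 3 Reset-Free Inverse Kinematics: Algorithm and Main Results

### 3.1 Challenges and Related Work

Regret of order $\sqrt T$ is necessary already in tabular MDPs (Jaksch et al., 2010). It is attainable under a span bound in tabular MDPs (Bartlett and Tewari, 2009; Fruit et al., 2018) and in linear MDPs with known features (Wei et al., 2021; Hong et al., 2025).

With an unknown representation, Ortner et al. (2019) obtain $\sqrt T$ regret by tracking each candidate separately, at a cost polynomial in $|\Phi|$. He et al. (2024) handle large function classes by optimizing over a confidence set of value functions. Problems of this type can be intractable even in the episodic setting (Dann et al., 2018).

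Lamb et al. (2022) and Levine et al. (2024, 2025) study latent state discovery without resets, and the last of these gives a finite-sample guarantee. Their latent dynamics are deterministic. They also allow temporally correlated exogenous noise, which we do not.

Efficient episodic algorithms face three obstacles here.

- *Data cannot be reproduced.* A policy cover is useful because its policies can be rerun from the initial distribution. Without resets or mixing, a policy may never produce the same distribution twice.
- *Random actions are costly.* These algorithms fit their representations on uniformly random actions. Even a $1/\varepsilon^2$ sample complexity then yields only $T^{2/3}$ regret through explore-then-commit.
- *Counts do not survive refitting.* A new decoder may merge observations on which different actions were tried. It may also split a well-explored state into pieces that look new.

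### 3.2 The ReFIK Algorithm

ReFIK cuts the trajectory into $K$ *runs* of $L+2$ steps and follows one policy in each run. A run starts wherever the previous one ended. The parameters are
$$\iota=\log(3BSAT),\quad \beta=10\big(\log|\Phi|+3S^2A\iota\big),\quad\Gamma=S^3+\beta,\quad L=\Big\lceil\sqrt{T\Gamma/(S^2+A)}\Big\rceil,$$
$$K=\lfloor T/(L+2)\rfloor,\quad Z=4KS\iota+2L\iota+\beta,\quad M=SZ,\quad C=3^8,\quad U=CB.$$

**Inverse kinematics objective.** Let $\mathcal D$ be a list of transitions $(x_\tau,a_\tau,x'_\tau)$. For a decoder $\phi$, let $n(c,a,c')$ count the transitions with $(\phi(x_\tau),a_\tau,\phi(x'_\tau))=(c,a,c')$. Put
$$n(c,a)=\sum_{c'}n(c,a,c'),\qquad n'(c')=\sum_{c,a}n(c,a,c'),\qquad P_\phi(c'\mid c,a)=\frac{n(c,a,c')}{n(c,a)},$$
with $P_\phi(\cdot\mid c,a)$ uniform if $n(c,a)=0$. Given an observation $x'$, we predict which step $\tau$ of the learner's history produced it. The predictor and its log-likelihood are
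$$p_\phi(\tau\mid x')=\frac{P_\phi(\phi(x')\mid\phi(x_\tau),a_\tau)}{\sum_{\sigma\in\mathcal D}P_\phi(\phi(x')\mid\phi(x_\sigma),a_\sigma)},\qquad\mathcal L(\phi)=\sum_{\tau\in\mathcal D}\log p_\phi(\tau\mid x'_\tau).\tag{2}$$
The denominator equals $n'(\phi(x'))$.

---

**Algorithm 1 (ReFIK).** Start with an empty training list $\mathcal D$ and an empty held-out multiset $\mathcal V$. For $k=1,\dots,K$:

1. *Inverse kinematics.* Using only $\mathcal D$, find $\hat\phi\in\Phi$ with $\mathcal L(\hat\phi)\ge\max_{\phi\in\Phi}\mathcal L(\phi)-1$. Set $\hat P=P_{\hat\phi}$.

2. *Counts and bonus.* With $j$ ranging over the earlier training runs, set
$$\hat w_j(c)=\sum_{i=0}^{L-1}\hat P\big(c\mid\hat\phi(x_{j,i}),a_{j,i}\big),\qquad W(c)=\beta+\max_j\hat w_j(c),$$
$$\hat N(x,a)=\sum_j\hat w_j(\hat\phi(x))\,\mathbf 1\{\pi_j(x)=a\},\qquad b(x,a)=U\min\Big\{1,\frac{W(\hat\phi(x))}{\hat N(x,a)}\Big\}.$$

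3. *Planning.* Let $\mathcal H=\{0,\frac1T,\dots,B\}^S$ and $\mathcal V_c=\{x\in\mathcal V:\hat\phi(x)=c\}$. For $h\in\mathcal H$, put $Q_h(c,a)=\sum_{c'}\hat P(c'\mid c,a)h(c')$ and
$$(\mathcal Th)(c)=r(c)+\frac{2B\beta}{W(c)}+\frac{\sum_{x\in\mathcal V_c}\max_a\{Q_h(c,a)+b(x,a)\}+M\big(\max_aQ_h(c,a)+U\big)}{|\mathcal V_c|+M}.$$
Find the largest $g_k\in\{0,\frac1T,\dots,1\}$ for which some $h_k\in\mathcal H$ satisfies $g_k+h_k\le\mathcal Th_k$ coordinatewise.

4. *Acting.* Let $\pi_k(x)=\arg\max_a\{Q_{h_k}(\hat\phi(x),a)+b(x,a)\}$, with ties broken in a fixed order. Follow $\pi_k$ for $L+2$ steps, obtaining $(x_{k,i},a_{k,i})$ for $i=0,\dots,L+1$.

5. *Splitting.* Flip a fair coin. On heads, call run $k$ a training run and add its $L+1$ transitions to $\mathcal D$. On tails, add $x_{k,1},\dots,x_{k,L+1}$ to $\mathcal V$.

Play arbitrarily in any remaining steps.

---

**Counting by index prediction.** By (2), $\hat w_j(c)/n'(c)$ is the fitted probability that an observation with label $c$ arose at one of steps $1,\dots,L$ of run $j$. The learner knows what $\pi_j$ would do at any $x$. So $\hat N(x,a)$ measures its experience with action $a$ at $x$, even if $x$ has never been seen.

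The normalization by $W$ protects this count against splitting. If a decoder gives a small part of a latent state its own label, then $\hat N$ and $\max_j\hat w_j$ shrink by the same factor.

**On inverse kinematics.** The MusIK algorithm of Mhammedi et al. (2023) predicts an action and a roll-out policy index from the observations they lead to. The emission density cancels in Bayes' rule, and the predicted index links policies to latent states that have no identifiable names. Both features have analogues in ReFIK. MusIK draws its index independently and keeps the most likely value. Our index is a position in an adaptively generated history, and we use its entire posterior.

Several other ingredients have precedents:

- Up to scaling and an additive constant, (2) is the mutual-information criterion of Brown et al. (1992), with actions added. It is close to the contrastive objective of Misra et al. (2020).
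- Evaluating past policies at the current observation is due to Xu and Zeevi (2020), for contextual bandits with i.i.d. contexts, where no weights are needed.
- Proving optimism on average under a fitted model follows Uehara et al. (2022).
- Span-constrained planning follows Bartlett and Tewari (2009) and Fruit et al. (2018).

**Efficient implementation.** Step 1 reduces to one weighted binary log-loss regression over predictors $f(\phi(x),a,\phi(x'))$, with $\phi\in\Phi$ and $f$ a table. We call a solver for this problem the *regression oracle*. Step 3 is a monotone iteration on $S$ numbers. Appendix E verifies both claims.

### 3.3 Main Result

**Theorem 3.1 (Main theorem for ReFIK).** *Under Assumptions 2.1 and 2.2, ReFIK satisfies*
$$\mathrm{Reg}_T\le\tilde O\Big(BS\sqrt{(S^2+A)\,(S^3+S^2A+\log|\Phi|)\,T}\Big).$$
*It makes at most $\sqrt T$ calls to the regression oracle, and $\mathrm{poly}(B,S,A,T)$ further operations and decoder evaluations.*

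The dependence on $T$ is optimal up to logarithms. The bound does not involve $|\mathcal X|$, the diameter, or a mixing time. Episodic problems are the special case in which the last layer leads back to the initial distribution, and there $B$ is at most twice the horizon.

### 3.4 Application to Reward-Free RL: Learning a Latent Model

Exact recovery of $\phi_\star$ is impossible in general, since two latent states may behave identically. We instead measure how well a decoder $\phi$ and a table $p$ describe the dynamics. Let $J_\phi(\cdot\mid s,a)$ be the law of $(\phi(x_{t+1}),s_{t+1})$ given $(s_t,a_t)=(s,a)$. Define
$$\mathrm{Err}(\phi,p)=\min_\lambda\ \max_s\ \mathbb E_{x\sim q_s}\max_a\ \mathrm{TV}\Big(J_\phi(\cdot\mid s,a),\ \big(p(c'\mid\phi(x),a)\,\lambda(s'\mid c')\big)_{c',s'}\Big),$$
where $\lambda$ ranges over kernels from labels to latent states.

A small error has two consequences, from every latent state and under every action. The next label approximately follows $p$. Given that label, the next observation is approximately independent of the past.

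**Theorem 3.2.** *Suppose Assumption 2.2 holds and the latent MDP has diameter $D$, which need not be known. Run ReFIK with $r\equiv0$ and $B=3$, and return the pair $(\hat\phi,\hat P)$ used in a run with the smallest $g_k$. Then*
$$\mathbb E\,\mathrm{Err}(\hat\phi,\hat P)\le\tilde O\Big(DS\sqrt{(S^2+A)\,(S^3+S^2A+\log|\Phi|)/T}\Big).$$

Accuracy $\varepsilon$ thus takes $\tilde O(1/\varepsilon^2)$ steps, the rate needed to estimate even one transition probability. The proof is in Appendix D.

## 4 Overview of Analysis

Unless stated otherwise, fitted quantities refer to the start of a fixed run $k$, and $j$ ranges over earlier training runs. Write
$$R=S\sqrt{(S^2+A)\Gamma T}.$$
The bounds in both theorems are trivial if $R>T$, so we assume $R\le T$.

### 4.1 Key Analysis Tools: The Refined Model and True Counts

We compare $\hat\phi$ with $\phi_\star$ on their common refinement. An *atom* is a pair $z=(c,s)$, and $x$ belongs to the atom $(\hat\phi(x),\phi_\star(x))$. Let $n'(c,s)$ be the number of $\tau\in\mathcal D$ with $x'_\tau$ in the atom $(c,s)$. Define
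$$\theta(c\mid s)=q_s(\hat\phi^{-1}(c)),\qquad\lambda(s\mid c)=n'(c,s)/n'(c),$$
with $\lambda(\cdot\mid c)$ uniform if $n'(c)=0$.

Call an atom *live* if $\theta(c\mid s)>0$. For a live atom, let $q_z$ be $q_s$ conditioned on $\hat\phi(x)=c$. Since $\Phi$ is finite, almost surely every atom containing an observed point is live.

The true and fitted laws of the next atom are
$$\bar P(c',s'\mid s,a)=P(s'\mid s,a)\,\theta(c'\mid s'),\qquad\tilde P(c',s'\mid c,a)=\hat P(c'\mid c,a)\,\lambda(s'\mid c').$$
We call $\tilde P$ the *refined model*. It is used only in the analysis. For $z=(c,s)$, let $d(z,a)$ be the total variation distance between these two laws, and let
$$e(z,a)=\sum_{z'}\Big(\sqrt{\bar P(z'\mid s,a)}-\sqrt{\tilde P(z'\mid c,a)}\Big)^2.$$
Then $d^2\le e\le2$. We write $d(x,a)$ and $e(x,a)$ for the values at the atom of $x$.

The *true counts* corresponding to Step 2 are
$$w_j(s)=\sum_{i=0}^{L-1}P(s\mid s_{j,i},a_{j,i}),\qquad N(x,a)=\sum_jw_j(\phi_\star(x))\,\mathbf 1\{\pi_j(x)=a\}.$$
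They do not change when the decoder is refitted. We define $w_k$ in the same way for every run, so that $\sum_sw_k(s)=L$.

**Lemma 4.1 (Index prediction fits the refined model).** *With probability at least $1-3/T$, for every run,*
$$\sum_{\tau\in\mathcal D}e(x_\tau,a_\tau)\le\beta\qquad\text{and}\qquad\sum_s\mathbb E_{x\sim q_s}\sum_aN(x,a)\,e(x,a)\le\beta.$$

**Lemma 4.2 (Count comparison).** *Suppose the first inequality of Lemma 4.1 holds. Then there are $\epsilon_z\ge0$ with $\sum_z\epsilon_z\le\beta$ such that, for every atom $z=(c,s)$ and all coefficients $\alpha_j\in[0,1]$,*
$$\lambda(s\mid c)\sum_j\alpha_j\hat w_j(c)\ \approx_{\epsilon_z}\ \theta(c\mid s)\sum_j\alpha_jw_j(s).$$

### 4.2 Warm-Up: Tabular MDPs

Suppose that $\mathcal X=[S]$ and $\Phi$ contains only the identity. Then $\hat N(s,a)$ is essentially a visit count, and $d\lesssim\sqrt{\beta/\hat N}$. The bonuses in Algorithm 1 split this error into two parts. For any $n\ge0$ and $v>0$,
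$$d\le\min\{1,v/n\}+\frac{n\,e}{4v}.\tag{3}$$
For $n\le v$ this follows from $d\le1$, and otherwise from the AM–GM inequality. With $(n,v)=(\hat N,W)$, the first term is covered by $b$ and the second by $2B\beta/W$.

In a Block MDP, the pointwise bound $d\lesssim\sqrt{\beta/\hat N}$ fails, because some observations are decoded incorrectly. Inequality (3) remains useful. Its first term can be computed at each observation, and its second is small on average over each label.

### 4.3 From Tabular MDPs to Block MDPs

Planning now requires averaging over the observations with a given label. For $c=\hat\phi(x)$, define
$$u_h(x)=\max_a\{Q_h(c,a)+b(x,a)\}-\max_aQ_h(c,a)\in[0,U].$$
Let $u_h(z)=\mathbb E_{q_z}u_h$ on live atoms and $u_h(z)=0$ on the others. Put
$$F_h(c)=\sum_s\lambda(s\mid c)\,u_h(c,s),\qquad\bar u_h(c)=\frac{\sum_{x\in\mathcal V_c}u_h(x)+MU}{|\mathcal V_c|+M}.$$
Then
$$(\mathcal Th)(c)=r(c)+\frac{2B\beta}{W(c)}+\max_aQ_h(c,a)+\bar u_h(c).\tag{4}$$

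**Lemma 4.3 (Held-out averages).** *With probability at least $1-7/T$, for every run, every $h\in\mathcal H$ and every label $c$,*
$$\frac{F_h(c)}{C}\le\bar u_h(c)\le C\Big(F_h(c)+\frac{UM}{M+n'(c)}\Big).$$

The difficulty is that $u_h$ depends on all past policies, and these depend on $\mathcal V$. The proof observes that held-out runs influence the learner only through one value table and one latent state per run. It then applies a description-length argument, as in Dwork et al. (2015).

Call a run *good* if the conclusions of Lemmas 4.1 and 4.3 hold for it. This is determined before the run starts.

**Lemma 4.4 (Optimism).** *Consider a good run $k$. Let $g^\circ\in[0,1]$, and let $h^\circ$ map atoms to $[0,B]$. Suppose that each live atom $z=(c,s)$ has an action $a_z$ with*
$$g^\circ+h^\circ(z)\le r(c)+\sum_{z'}\tilde P(z'\mid c,a_z)h^\circ(z')+B\,d(z,a_z).\tag{5}$$
*Then $g_k\ge g^\circ-2/T$.*

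**Lemma 4.5 (The planned gain is earned).** *Whether or not Assumption 2.1 holds,*
$$\mathbb E\sum_{k=1}^K\sum_{i=0}^{L+1}\big(g_k-r(s_{k,i})\big)\lesssim B\iota^2R.$$

The proof uses Lemma 4.2 to replace fitted counts by true counts. It then applies a potential argument at each observation, as in the coverability analysis of Xie et al. (2023).

**Proof of Theorem 3.1.** Take $g^\circ=g_\star$ and $h^\circ(c,s)=h_\star(s)$, and let $a_z$ attain the maximum in (1). On a live atom, $r(c)=r(s)$, so
$$g^\circ+h^\circ(z)=r(c)+\sum_{z'}\bar P(z'\mid s,a_z)h^\circ(z').$$
Replacing $\bar P$ by $\tilde P$ changes the sum by at most $B\,d(z,a_z)$, which gives (5). Hence $g_k\ge g_\star-2/T$ on good runs.

All runs are good with probability at least $1-10/T$, and fewer than $L+2\lesssim R$ steps lie outside the runs. Lemma 4.5 now gives $\mathrm{Reg}_T\lesssim B\iota^2R$. The computational claims are proved in Appendix E. ∎

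## 5 Discussion

Predicting which of its own policies produced an observation lets a learner count visits to latent states without identifying them. These counts support optimism along a single trajectory.

Several questions remain. We have not optimized the constants or the powers of $S$ and $A$, and we have not tested the algorithm empirically. Theorem 3.1 needs an upper bound on the span. Finally, the analysis requires emissions to be independent given the latent states, so it does not cover temporally correlated exogenous noise.

## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Azizzadenesheli, Lazaric, Anandkumar (2016). Reinforcement learning in rich-observation MDPs using spectral methods. *arXiv*.
- Bartlett, Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
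- Brown, Della Pietra, deSouza, Lai, Mercer (1992). Class-based n-gram models of natural language. *Computational Linguistics*.
- Dann, Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2018). On oracle-efficient PAC RL with rich observations. *NeurIPS*.
- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford (2019). Provably efficient RL with rich observations via latent state decoding. *ICML*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Fruit, Pirotta, Lazaric, Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- He, Zhong, Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*.
- Hong, Chae, Zhang, Lee, Tewari (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. *AISTATS*.
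- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Lamb et al. (2022). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. *arXiv*.
- Levine, Stone, Zhang (2024). Multistep inverse is not all you need. *arXiv:2403.11940*.
- Levine, Stone, Zhang (2025). Learning a fast mixing exogenous Block MDP using a single trajectory. *ICLR*.
- Mhammedi, Foster, Rakhlin (2023). Representation learning with multi-step inverse kinematics: An efficient and optimal approach to rich-observation RL. *arXiv:2304.05889*.
- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
- Ortner, Pirotta, Lazaric, Fruit, Maillard (2019). Regret bounds for learning state representations in reinforcement learning. *NeurIPS*.
- Puterman (1994). *Markov Decision Processes*. Wiley.
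- Rohatgi, Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *arXiv:2502.08632*.
- Uehara, Zhang, Sun (2022). Representation learning for online and offline RL in low-rank MDPs. *ICLR*.
- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xu, Zeevi (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. *arXiv*.
- Zhang, Song, Uehara, Wang, Agarwal, Sun (2022). Efficient reinforcement learning in Block MDPs: A model-free representation learning approach. *ICML*.

## Appendix A. Proofs for the Refined Model

Histories include the latent states. Given the past, the coin of a run is independent of that run's trajectory. We may therefore reveal it before or after the run, as convenient.

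**Lemma A.1.** *Let $Y_i\in[0,\rho]$ be adapted, with conditional means $\mu_i$. With probability at least $1-2\exp(-y)$, we have $\sum_{i\le n}Y_i\approx_{\rho y}\sum_{i\le n}\mu_i$ for all $n$.*

**Proof.** Scale so that $\rho=1$. By convexity, the conditional mean of $\exp(Y_i)$ is at most $\exp(2\mu_i)$, and that of $\exp(-Y_i)$ is at most $\exp(-\mu_i/2)$. Apply Ville's inequality to the supermartingales $\exp\sum_i(Y_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-Y_i)$. ∎

### A.1 Proof of Lemma 4.1

Let $(c_\tau,s_\tau)$ and $z'_\tau=(c'_\tau,s'_\tau)$ be the atoms of $x_\tau$ and $x'_\tau$. Let $n_\star,n'_\star$ be the counts for the decoder $\phi_\star$.

**The refined model has high likelihood.** By (2) and the choice of $\hat\phi$,
$$\begin{aligned}\sum_\tau\log\tilde P(z'_\tau\mid c_\tau,a_\tau)&=\mathcal L(\hat\phi)+\sum_\tau\log n'(c'_\tau,s'_\tau)\\&\ge\mathcal L(\phi_\star)+\sum_\tau\log n'(c'_\tau,s'_\tau)-1\\&=\sum_\tau\log\frac{n_\star(s_\tau,a_\tau,s'_\tau)}{n_\star(s_\tau,a_\tau)}+\sum_\tau\log\frac{n'(c'_\tau,s'_\tau)}{n'_\star(s'_\tau)}-1\\&\ge\sum_\tau\log\bar P(z'_\tau\mid s_\tau,a_\tau)-1.\end{aligned}\tag{6}$$
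The last step holds because empirical frequencies maximize a multinomial likelihood. We compare them with $P$ in the first sum and with $\theta$ in the second.

**From likelihood to Hellinger error.** We use the standard martingale argument for maximum likelihood (see Agarwal et al., 2020). Let $\mathcal G$ be the set of triples $(\phi,p,\lambda)$ with $\phi\in\Phi$, where the kernels $p$ and $\lambda$ are obtained by normalizing tables with entries in $\{0,\dots,T\}$. Zero rows become uniform. Then $(\hat\phi,\hat P,\lambda)\in\mathcal G$ and $|\mathcal G|\le|\Phi|(T+1)^{S^2A+S^2}$. With $y=\beta/10$, we have $|\mathcal G|\exp(-y)\le1/T$.

Fix a triple in $\mathcal G$, and define $\bar P$, $\tilde P$ and $e$ from it. Reveal each coin before its run. Let
$$\Lambda_\tau=\frac{\tilde P(z'_\tau\mid c_\tau,a_\tau)}{\bar P(z'_\tau\mid s_\tau,a_\tau)}.$$
Given the history through $(x_\tau,a_\tau)$, the mean of $\sqrt{\Lambda_\tau}$ is $1-e(x_\tau,a_\tau)/2$. So $\prod_\tau\sqrt{\Lambda_\tau}\exp(e(x_\tau,a_\tau)/2)$, taken over training transitions, is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,
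$$\sum_{\tau\in\mathcal D}e(x_\tau,a_\tau)\le2y-\sum_{\tau\in\mathcal D}\log\Lambda_\tau$$
for all triples and all times. For the fitted triple, (6) bounds the right side by $2y+1\le3y$. This proves the first claim.

For the second, consider steps $i=1,\dots,L$ of the training runs. For a fixed triple, the mean of $e(x_{j,i},a_{j,i})$ given the history through step $i-1$ is
$$\sum_sP(s\mid s_{j,i-1},a_{j,i-1})\,\mathbb E_{x\sim q_s}e(x,\pi_j(x)).$$
These means sum to $\sum_s\mathbb E_{q_s}\sum_aN(x,a)e(x,a)$. Each such step starts a transition in $\mathcal D$, so for the fitted triple the realized sum is at most $3y$. Lemma A.1 with $\rho=2$ and a union bound over $\mathcal G$ bound the sum of means by $6y+4y=\beta$, except with probability $2/T$. ∎

### A.2 Proof of Lemma 4.2

Put
$$\epsilon_z=\sum_{\tau\in\mathcal D}\Big(\sqrt{\bar P(z\mid s_\tau,a_\tau)}-\sqrt{\tilde P(z\mid c_\tau,a_\tau)}\Big)^2.$$
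Then $\sum_z\epsilon_z=\sum_\tau e(x_\tau,a_\tau)\le\beta$.

For all $p,p'\ge0$, we have $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. Apply this in both directions to $\bar P(z\mid s_\tau,a_\tau)$ and $\tilde P(z\mid c_\tau,a_\tau)$, for the first $L$ transitions of each training run $j$. Multiply by $\alpha_j$ and sum. ∎

## Appendix B. Proofs for Planning

### B.1 Proof of Lemma 4.3

Let $m(s)$ be the number of points of $\mathcal V$ with latent state $s$. Call $f$ a *test function* for run $k$ if
$$f=\mathbf 1\{\hat\phi=c\}\quad\text{or}\quad f=\mathbf 1\{\hat\phi=c\}\,u_h/U$$
for some label $c$ and some $h\in\mathcal H$. We establish three comparisons, each holding for all runs at once.

**Held-out sums.** Generate the process from the following independent sources:

- the coins, and any randomness used by the oracle;
- for each run, a seed supplying its emissions and internal transitions if it is a training run;
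- for each $s$, an i.i.d. sequence $X_{s,1},X_{s,2},\ldots\sim q_s$, from which the observations added to $\mathcal V$ are taken in order;
- a source for all remaining randomness.

This construction gives the correct law. Condition on the first two sources. A training run is then determined by its policy and its initial latent state.

By induction, the objects $\mathcal D,\hat\phi,\hat P,b$ at run $k$ are determined by the list $(s_{j,0},h_j)_{j<k}$, taken over all earlier runs. The policy $\pi_k$ is determined by this list and $h_k$.

Running this recursion on every possible list produces a family of at most $2KS(S|\mathcal H|)^K$ functions into $[0,1]$. The family contains every test function and does not depend on the sequences $(X_{s,i})$. Also, $\log(S|\mathcal H|)\le2S\iota$.

Apply Lemma A.1 with $y=4KS\iota$ to each function and each sequence. The total failure probability is at most $4KS^2\exp(-2KS\iota)\le1/T$. The lemma covers all prefix lengths, so for every test function and every $s$,
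$$\sum_{x\in\mathcal V:\,\phi_\star(x)=s}f(x)\ \approx_Z\ m(s)\,\mathbb E_{q_s}f.\tag{7}$$

**Latent counts.** Reveal each coin after its run. Steps $1,\dots,L+1$ contain at most $2L$ visits to $s$, and a fair coin assigns all of them to $m(s)$ or to $n'_\star(s)$. Lemma A.1 with $\rho=2L$ and $y=\iota$ shows that, except with probability $4/T$, for all $s$,
$$m(s)\ \approx_Z\ \tfrac12\big(m(s)+n'_\star(s)\big)\ \approx_Z\ n'_\star(s).\tag{8}$$

**Atom counts.** Reveal each coin before its run, and each latent state before its observation. For fixed $\phi$, an observation emitted from $s$ has label $c$ with probability $q_s(\phi^{-1}(c))$. Apply Lemma A.1 with $y=\beta/10$, and take a union bound over $(\phi,c,s)$. Except with probability $2/T$,
$$\theta(c\mid s)\,n'_\star(s)\ \approx_Z\ n'(c,s).\tag{9}$$

**Combining the comparisons.** Let $f$ be a test function with label $c$. Put $f_s=\mathbb E_{q_{(c,s)}}f$ on live atoms and $f_s=0$ otherwise, so that $\mathbb E_{q_s}f=\theta(c\mid s)f_s$.

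The relation $X\approx_ZY$ is preserved when both sides are multiplied by a number in $[0,1]$. It also implies that $X+Z$ and $Y+Z$ are within a factor of $3$. Chain the four relations in (7)–(9) and sum over $s$. This shows that
$$\sum_{x\in\mathcal V}f(x)+M\qquad\text{and}\qquad\sum_sn'(c,s)f_s+M$$
are within a factor of $3^4$.

Apply this to both kinds of test function and take the ratio. Then $\bar u_h(c)$ is within a factor of $C=3^8$ of
$$\frac{n'(c)F_h(c)+MU}{n'(c)+M}.$$
Since $0\le F_h(c)\le U$, this quantity lies between $F_h(c)$ and $F_h(c)+UM/(M+n'(c))$. ∎

### B.2 Proof of Lemma 4.4

For $x$ in a live atom $z=(c,s)$, apply Lemma 4.2 with $\alpha_j=e(x,\pi_j(x))/2$. This gives
$$\lambda(s\mid c)\sum_a\hat N(x,a)e(x,a)\le2\theta(c\mid s)\sum_aN(x,a)e(x,a)+4\epsilon_z.$$
Average over $x\sim q_z$, sum over live atoms, and use Lemma 4.1:
$$\sum_{z\text{ live}}\lambda(s\mid c)\,\mathbb E_{q_z}\sum_a\hat N(x,a)e(x,a)\le6\beta.\tag{10}$$

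Let $\bar h(c)=\sum_s\lambda(s\mid c)h^\circ(c,s)$, and obtain $h\in\mathcal H$ by rounding $\bar h$ down. It suffices to show that $g^\circ-1/T+h\le\mathcal Th$. Rounding the gain down loses at most a further $1/T$, and $g_k\ge0$ always.

If $n'(c)=0$, then $W(c)=\beta$, and so $(\mathcal Th)(c)\ge2B\ge g^\circ+h(c)$.

If $n'(c)>0$, then $\lambda(\cdot\mid c)$ is supported on live atoms. Let $x$ lie in such an atom $z$. The sum in (5) equals $\sum_{c'}\hat P(c'\mid c,a_z)\bar h(c')$, which is at most $Q_h(c,a_z)+1/T$. Apply (3) with $(n,v)=(\hat N(x,a_z),W(c))$ to get
$$g^\circ+h^\circ(z)\le r(c)+\frac1T+Q_h(c,a_z)+\frac{b(x,a_z)}{C}+\frac{B\,\hat N(x,a_z)\,e(x,a_z)}{4W(c)}.$$
Put $\delta=\max_aQ_h(c,a)-Q_h(c,a_z)\ge0$. Then $u_h(x)\ge b(x,a_z)-\delta\ge b(x,a_z)-C\delta$, and therefore
$$Q_h(c,a_z)+\frac{b(x,a_z)}{C}\le\max_aQ_h(c,a)+\frac{u_h(x)}{C}.$$
Average over $s\sim\lambda(\cdot\mid c)$ and $x\sim q_z$, and use (10):
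$$g^\circ+\bar h(c)\le r(c)+\frac1T+\max_aQ_h(c,a)+\frac{F_h(c)}{C}+\frac{3B\beta}{2W(c)}.$$
By Lemma 4.3 and (4), the right side is at most $(\mathcal Th)(c)+1/T$. Since $h\le\bar h$, the claim follows. ∎

## Appendix C. Proof of Lemma 4.5

Runs that are not good contribute at most $T\cdot10/T=10$ in expectation. Fix a good run $k$ and condition on everything before it. Drop the run index from its steps, and write $h=h_k$, $c_i=\hat\phi(x_i)$, $b_i=b(x_i,a_i)$ and $d_i=d(x_i,a_i)$. Let $\mathbb E_i$ denote expectation given the history through $(x_i,a_i)$.

### C.1 Decomposition

For $1\le i\le L$, the constraint $g_k+h\le\mathcal Th$ and (4) give
$$g_k-r(s_i)\le\max_aQ_h(c_i,a)-h(c_i)+\frac{2B\beta}{W(c_i)}+\bar u_h(c_i).$$
The choice of $a_i$ implies $u_h(x_i)\le b_i$ and
$$\max_aQ_h(c_i,a)\le Q_h(c_i,a_i)+b_i\le\mathbb E_ih(c_{i+1})+Bd_i+b_i.$$
The function $(c',s')\mapsto F_h(c')-u_h(c',s')$ takes values in $[-U,U]$ and has mean zero under every $\tilde P(\cdot\mid c,a)$. Hence
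$$\mathbb E_{i-1}F_h(c_i)\le\mathbb E_{i-1}u_h(x_i)+2Ud_{i-1}\le\mathbb E_{i-1}b_i+2Ud_{i-1}.$$

Bound $\bar u_h$ by Lemma 4.3 and sum over $i$. The terms in $h$ telescope to at most $B$. We have $d_0\le1$, and steps $0$ and $L+1$ contribute at most $2$. Therefore
$$\mathbb E\sum_{i=0}^{L+1}\big(g_k-r(s_i)\big)\lesssim B+B\,\mathbb E\sum_{i=1}^L\chi(x_i)=B+B\,\mathbb E\sum_sw_k(s)\,\mathbb E_{q_s}\chi,\tag{11}$$
where
$$\chi(x)=\frac{b(x,\pi_k(x))}{U}+d(x,\pi_k(x))+\frac{\beta}{W(\hat\phi(x))}+\frac{M}{M+n'(\hat\phi(x))}.$$

### C.2 Passing to True Counts

Define
$$\Delta(s)=\mathbb E_{x\sim q_s}\frac{L}{L+N(x,\pi_k(x))},\qquad w^{\max}(s)=\max_jw_j(s),\qquad w^{\rm sum}(s)=\sum_jw_j(s).$$
We bound the contribution of each term of $\chi$ to $\sum_sw_k(s)\mathbb E_{q_s}\chi$.

**First term.** The labels with $\theta(c\mid s)<\beta/L$ have total $q_s$-mass at most $S\beta/L$. Consider $x$ in any other atom. Abbreviate $\theta=\theta(c\mid s)$ and $\lambda=\lambda(s\mid c)$, so that $\beta\le\theta L$.

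Apply Lemma 4.2 first with the indicator of a single run, and then with $\alpha_j=\mathbf 1\{\pi_j(x)=a\}$. This gives
$$\lambda W(c)\le2\theta L+3\beta\le5\theta L,\qquad\lambda\hat N(x,a)\ge\theta\big(N(x,a)/2-L\big).$$
If $N(x,a)\ge4L$, then $W/\hat N\le20L/N\le25L/(L+N)$. Otherwise $b/U\le1\le5L/(L+N)$. So the first term contributes at most
$$S\beta+25\sum_sw_k(s)\Delta(s).$$

**Second term.** Inequality (3) with $(n,v)=(N,L)$ gives $d\le2L/(L+N)+Ne/(4L)$. Since $w_k(s)\le L$, Lemma 4.1 bounds the contribution by
$$\beta/4+2\sum_sw_k(s)\Delta(s).$$

**Third term.** Lemma 4.2 gives $\theta(c\mid s)w^{\max}(s)\le2\lambda(s\mid c)\max_j\hat w_j(c)+2\epsilon_z$. Summing over $s$,
$$\sum_s\theta(c\mid s)\,w^{\max}(s)\le2W(c).$$
So the states with $w_k(s)\le2w^{\max}(s)$ contribute at most $4\beta$ per label. For the other states, use $\beta/W\le1$. The total is at most
$$4S\beta+\sum_sw_k(s)\mathbf 1\{w_k(s)>2w^{\max}(s)\}.$$

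**Fourth term.** We have $\sum_j\hat w_j(c)\le n'(c)$. Apply Lemma 4.2 with $\alpha_j=1$ and sum over $s$:
$$\sum_s\theta(c\mid s)\big(Z+w^{\rm sum}(s)\big)\le M+2n'(c)+2\beta\le3\big(M+n'(c)\big).$$
Put $\kappa=\sum_sw_k(s)/(Z+w^{\rm sum}(s))$. Then $w_k(s)\le\kappa(Z+w^{\rm sum}(s))$ for each $s$. So each label contributes at most $3M\kappa$, and the total is at most $3SM\kappa$.

Together, these bounds give $\sum_sw_k(s)\mathbb E_{q_s}\chi\lesssim S\beta+Y_k$, where
$$Y_k=\sum_sw_k(s)\Big[\Delta(s)+\mathbf 1\{w_k(s)>2w^{\max}(s)\}+\frac{SM}{Z+w^{\rm sum}(s)}\Big].$$

### C.3 Summing over Runs

The variable $Y_k\ge0$ is defined for every run, good or not. It is determined before the $k$th coin is flipped, so
$$\mathbb E\sum_kY_k=2\,\mathbb E\sum_{k\text{ training}}Y_k.$$

We bound the last sum pathwise. Suppose $v\ge1$, $y_k\in[0,v]$ and $\sum_ky_k\le T$. Since $t\le2\log(1+t)$ on $[0,1]$,
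$$\sum_k\frac{y_k}{v+\sum_{j<k}y_j}\le2\log(1+T)\le2\iota.\tag{12}$$

- For each $s$, each $a$ and each $x$ with $\phi_\star(x)=s$, apply (12) with $y_k=w_k(s)\mathbf 1\{\pi_k(x)=a\}$ and $v=L$. After averaging over $x\sim q_s$, the first part of $Y_k$ sums to at most $2SAL\iota$.
- For fixed $s$, each nonzero term of the second part is at most $L$ and exceeds twice every earlier one. This part sums to at most $2SL$.
- Apply (12) with $y_k=w_k(s)$ and $v=Z$. The third part sums to at most $2S^2M\iota$.

By (11), the expectation in the lemma is at most a constant times
$$B\big(S\beta K+SAL\iota+S^2M\iota\big)\lesssim B\iota^2\big(S(S^2+A)L+S\Gamma K+S^3\beta\big).$$
By the choice of $L$, the first two terms in the last bracket are $O(R)$. Finally, $R\le T$ implies $T\ge S^2(S^2+A)\Gamma$, and hence $R\ge S^2(S^2+A)\Gamma\ge S^3\beta$. ∎

## Appendix D. Proof of Theorem 3.2

Fix a good run $k$ and a latent state $s^\circ$. Put
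$$\rho=\mathbb E_{x\sim q_{s^\circ}}\max_ad(x,a),\qquad g^\circ=\rho/(D+1).$$
Let $\eta(s)\le D$ be the least expected time to reach $s^\circ$ from $s$, with $\eta(s^\circ)=0$. Define
$$h^\circ(c,s)=\begin{cases}1+g^\circ\,(D-\eta(s)),&s\ne s^\circ,\\ 1+\max_ad\big((c,s^\circ),a\big)-g^\circ,&s=s^\circ.\end{cases}$$
Then $h^\circ$ takes values in $[0,2]$. Since $\rho-g^\circ=g^\circ D$, we have $\sum_c\theta(c\mid s)h^\circ(c,s)=1+g^\circ(D-\eta(s))$ for every $s$, including $s^\circ$. Therefore
$$\sum_{z'}\bar P(z'\mid s,a)h^\circ(z')=1+g^\circ\Big(D-\sum_{s'}P(s'\mid s,a)\eta(s')\Big)\ge1.\tag{13}$$

We choose $a_z$ for each atom $z=(c,s)$ as follows.

- If $s\ne s^\circ$, take an action with $\eta(s)=1+\sum_{s'}P(s'\mid s,a_z)\eta(s')$. Then (13) equals $g^\circ+h^\circ(z)$.
- If $s=s^\circ$, take an action maximizing $d(z,\cdot)$. Then $g^\circ+h^\circ(z)=1+d(z,a_z)$.

In both cases,
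$$g^\circ+h^\circ(z)\le\sum_{z'}\bar P(z'\mid s,a_z)h^\circ(z')+d(z,a_z)\le\sum_{z'}\tilde P(z'\mid c,a_z)h^\circ(z')+3d(z,a_z).$$
This is (5) with $r\equiv0$ and $B=3$. Lemma 4.4 gives $\rho\le(D+1)(g_k+2/T)$. Since $s^\circ$ was arbitrary, the pair used in run $k$ satisfies
$$\mathrm{Err}(\hat\phi,\hat P)\le(D+1)(g_k+2/T).$$

Because $R\le T$ and $S,A\ge2$, we have $L+2\le T/2$, and so $K(L+2)\ge T/2$. Lemma 4.5 with $r\equiv0$ then gives $\mathbb E\min_kg_k\lesssim\iota^2R/T$. The error is at most one, and some run fails to be good with probability at most $10/T$. Hence $\mathbb E\,\mathrm{Err}(\hat\phi,\hat P)\lesssim D\iota^2R/T$. ∎

## Appendix E. Details for the Implementation

**Step 1 by one regression.** Let $n=|\mathcal D|$. If $n=0$, any decoder will do. Otherwise, form a weighted binary data set. Each triple $(x_\tau,a_\tau,x'_\tau)$ is a positive example of weight $1$. Each triple $(x_\sigma,a_\sigma,x'_\tau)$ with $\sigma,\tau\in\mathcal D$ is a negative example of weight $n$. Maximize the weighted log-likelihood over $\phi\in\Phi$ and tables $f:[S]\times\mathcal A\times[S]\to[0,1]$.

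Fix $\phi$ and an entry $(c,a,c')$. Its positive weight is $p=n(c,a,c')$, and its negative weight is $\nu=n\cdot n(c,a)\,n'(c')$. If $p=0$, its optimal contribution is $0$. Otherwise $p/\nu\le1/n$, and its optimal contribution is
$$p\log(p/\nu)-(p+\nu)\log(1+p/\nu).$$
Since $t/(1+t)\le\log(1+t)\le t$, the subtracted term lies in $[p,\,p+p/n]$.

The values $p$ sum to $n$. So the optimal log-likelihood for $\phi$ is $\mathcal L(\phi)-n\log n-n-\xi_\phi$ for some $\xi_\phi\in[0,1]$. Any maximizer therefore meets the requirement of Step 1. The number of calls is $K\le T/L\le\sqrt T$.

**Step 3 by monotone iteration.** The pair $(g,h)=(0,0)$ is feasible, and $\mathcal T$ is monotone in $h$. For each $g$ on the grid, start from $h\equiv B$ and repeat
$$h\leftarrow\min\{h,\ \lfloor\mathcal Th-g\rfloor\},$$
where the floor rounds down to a multiple of $1/T$. By induction, every feasible vector stays below the iterate. If a coordinate becomes negative, then $g$ is infeasible. If the iterate stops changing, it is feasible. One of these happens within $S(BT+1)$ iterations.

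**Evaluating the policies.** Store each run's decoder and tables. Given $x$, compute $\pi_1(x),\dots,\pi_k(x)$ in order. This takes $k$ decoder evaluations and $O(k^2A)$ operations, and it also yields $b(x,\cdot)$. The total work outside the oracle is therefore polynomial in $B$, $S$, $A$ and $T$. ∎
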